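\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=0.75in]{geometry}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\poly}{\operatorname{poly}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{The Complexity of Likelihood Evaluation for\\ Multivariate $\alpha$-Stable Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate $\alpha$-stable distributions are standard models for dependent heavy-tailed data. With a discrete spectral measure they are easy to simulate, yet likelihood computations remain confined to very low dimension. This paper determines how the cost of such computations grows with the dimension $d$. For every $0<\alpha<2$, we compute the log-likelihood of $M$ independent observations from a stable law with $m$ spectral directions in time $(mM)^{O(\sqrt d)}$, up to a factor $d^{O(d)}$ and a fixed polynomial in the input length and the inverse error. The exponent $\sqrt d$ is optimal if random subset sum is exponentially hard. In that case time $(mM)^{\Omega(\sqrt d)}$ is needed even for symmetric laws, and even when an error of $M^{1/2-\eta}$ is allowed. Evaluating the density at arbitrary points costs more: under the exponential time hypothesis the exponent is at least linear in $d$. The algorithm rests on a method for inverting the characteristic function in polynomial time in every dimension.
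\end{abstract}

\section{Introduction}

Stable random vectors describe the aggregate of many heavy-tailed contributions, and they are used to model impulsive interference and the joint returns of financial assets. Their dependence structure is encoded by a spectral measure on the unit sphere~\cite{ST}. Discrete spectral measures approximate all others~\cite{BNR}, and the corresponding vectors are generated by a single matrix multiplication~\cite{MN}.

Densities have proved much harder to obtain. Accurate routines exist in the scalar case~\cite{Nolan,AO}. In higher dimension the available formulas involve integration over the sphere~\cite{AN} or expansions in spherical harmonics~\cite{Chi}, and their cost has motivated likelihood-free inference~\cite{PSF}. The AUB-HTP package of Tabbara, Sharafeddine, El-Hajj, Fahs and Abou-Faycal~\cite{AUB} reflects this situation. It generates vectors in any dimension, evaluates densities in dimension one, and leaves multivariate densities for future work. We are not aware of an earlier result that says how fast such a routine can be.

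This paper answers that question for discrete spectral measures. Its main contributions are:
\begin{itemize}
\item[(i)] an algorithm that inverts the characteristic function, to a prescribed absolute error, in time polynomial in the dimension (Theorem~\ref{thm:inv});
\item[(ii)] an algorithm for the log-likelihood of a sample whose running time has exponent $O(\sqrt d)$ (Theorems~\ref{thm:depth} and~\ref{thm:upper});
\item[(iii)] a lower bound with exponent $\Omega(d)$ for arbitrary evaluation points (Theorem~\ref{thm:worst});
\item[(iv)] a lower bound with exponent $\Omega(\sqrt d)$ for samples drawn from the law itself, which matches (ii) (Theorem~\ref{thm:lower}).
\end{itemize}
Results (i) and (ii) are unconditional and allow any skewness. Results (iii) and (iv) are conditional on the exponential hardness of subset sum, in the worst case and on average respectively.

The square root has a simple origin. A sample of size $M$ contains observations made of $k$ simultaneous jumps of size $R$ as long as $R^{\alpha k}\lesssim M$. Such an observation can be located among $m^k$ choices of directions or among $R^d$ cells of a grid. When $m$ and $M$ are comparable, the smaller of these two numbers peaks at $k$ of order $\sqrt d$. The lower bound hides a subset sum instance in exactly these observations.

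Several ingredients come from earlier work. The inversion method combines Kanter's representation~\cite{Kanter}, whose convexity properties were used by Simon~\cite{Simon}, with the log-convexity of determinants that Nayar and Tkocz~\cite{NT} applied to Gaussian mixtures. The role of the number of large jumps in stable tails is known from~\cite{Watanabe,PS}, and (iii) combines it with the hardness of sparse linear systems~\cite{Natarajan}. Kearns et al.~\cite{Kearns} introduced the distinction between generators and evaluators of a distribution. Result (iv) uses the idea of false entropy~\cite{HILL} and the device of splitting integers into digits and guessing the carries~\cite{ALW}. Its main difficulty is that a stable vector is a linear function of independent continuous variables, and that the data must follow the law being evaluated.

\paragraph*{Notations}
The index $\alpha\in(0,2)$ is fixed, and is taken to be rational whenever an algorithm computes with it. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and may change between occurrences. The same holds for the polynomials denoted by $\poly(\cdot)$. Logarithms are natural. We write $\vect e_1,\dots,\vect e_d$ for the unit vectors, $H$ for Shannon entropy and $h$ for differential entropy. The matrix $A_J$ consists of the columns of $A$ indexed by $J$.

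\section{Preliminaries on $\alpha$-Stable Distributions}

\begin{definition}
Let $A$ be a $d\times m$ matrix of rank $d$ with columns $\vect a_1,\dots,\vect a_m$. Let $Z_j\sim\mathcal S(\alpha,\beta_j,1,0;1)$ be independent, in the notation of~\cite{Nolan}. We call the law of
\[
\vect X=\sum_{j=1}^m Z_j\vect a_j
\]
a \emph{stable law with $m$ columns}, and we call it \emph{symmetric} if all $\beta_j$ vanish. When $A$ and the $\beta_j$ are rational, $N$ denotes their total binary length.
\end{definition}

Up to a shift, these are all the nondegenerate $\alpha$-stable laws whose spectral measure has finite support. The characteristic function is
\[
\phi(\vect t)=\exp\Big\{-\sum_j|\langle\vect a_j,\vect t\rangle|^\alpha+\ii\,\vartheta(\vect t)\Big\},\qquad
\vartheta(\vect t)=\sum_j\beta_j\,\omega(\langle\vect a_j,\vect t\rangle),
\]
where $\omega(u)=\tan(\frac{\pi\alpha}2)\operatorname{sign}(u)|u|^\alpha$ for $\alpha\ne1$ and $\omega(u)=-\frac2\pi u\log|u|$ for $\alpha=1$. The continuous density $f$ is bounded by
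\begin{equation}\label{eq:fstar}
f^*=\frac1{(2\pi)^d}\int|\phi(\vect t)|\,d\vect t=\frac{\Gamma(1+d/\alpha)}{(2\pi)^d}\operatorname{vol}(\mathcal K),\qquad
\mathcal K=\Big\{\vect t:\sum_j|\langle\vect a_j,\vect t\rangle|^\alpha\le1\Big\}.
\end{equation}
For a symmetric law, $f^*=f(\vect 0)$ is the height of the mode.

Let $p$ be the density of $\mathcal S(\alpha,0,1,0;1)$. It is unimodal, and the following classical bounds hold~\cite{Zolotarev,Nolan}, the first for all $z>0$ and uniformly in $\beta_j$:
\begin{equation}\label{eq:scalar}
\Pr(|Z_j|>z)\le Cz^{-\alpha},\qquad
\frac{c}{(1+|z|)^{1+\alpha}}\le p(z)\le\frac{C}{(1+|z|)^{1+\alpha}},\qquad
|(\log p)'(z)|\le C.
\end{equation}

\section{Multivariate Density Evaluation}

\subsection{Inversion of the characteristic function}

\begin{theorem}\label{thm:inv}
There is a randomized algorithm which, given a stable law with $m$ columns, a point $\vect x$ and $\varepsilon\in(0,1)$, returns $\hat f$ such that $|\hat f-f(\vect x)|\le\varepsilon f^*$ with probability at least $2/3$. Its running time is $\poly(N,1/\varepsilon,\log(2+\|\vect x\|))$.
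\end{theorem}

For $\alpha\ge1$ the function $|\phi|$ is log-concave, and known sampling algorithms apply to it directly. The following argument covers $\alpha<1$ as well.

\begin{proof}
If $\vect T$ has density proportional to $|\phi|$, Fourier inversion gives
\begin{equation}\label{eq:cos}
f(\vect x)=f^*\,\E\cos\big(\vartheta(\vect T)-\langle\vect T,\vect x\rangle\big).
\end{equation}
It therefore suffices to estimate $f^*$ and to sample $\vect T$. Put $\gamma=\alpha/2$ and
\[
\kappa(u)=\gamma\log\sin(\gamma u)+(1-\gamma)\log\sin((1-\gamma)u)-\log\sin u,\qquad
w(v,s)=\frac{\kappa(\pi v)-(1-\gamma)s}{\gamma}.
\]
Let $v$ be uniform on $(0,1)$, and let $s$ be independent with density $\exp(s-e^s)$. Kanter's representation~\cite{Kanter} states that $W=e^{w(v,s)}$ satisfies $\E e^{-\lambda W}=e^{-\lambda^\gamma}$ for $\lambda\ge0$. For $m$ independent copies $\theta=(v_j,s_j)_{j\le m}$ we get
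\[
|\phi(\vect t)|=\E\exp\{-\vect t^T\Sigma(\theta)\vect t\},\qquad
\Sigma(\theta)=\sum_je^{w(v_j,s_j)}\vect a_j\vect a_j^T.
\]
Integrating over $\vect t$ yields
\begin{equation}\label{eq:V}
f^*=(4\pi)^{-d/2}\int e^{-V(\theta)}\,d\theta,\qquad
V(\theta)=\tfrac12\log\det\Sigma(\theta)+\sum_j(e^{s_j}-s_j).
\end{equation}
Moreover, $\vect T$ is obtained by drawing $\theta$ with density proportional to $e^{-V}$ and then drawing a centered Gaussian vector with covariance $(2\Sigma(\theta))^{-1}$.

The function $V$ is convex. Indeed, on $(0,\pi)$,
\[
\kappa''(u)=\frac1{\sin^2u}-\frac{\gamma^3}{\sin^2(\gamma u)}-\frac{(1-\gamma)^3}{\sin^2((1-\gamma)u)}\ge0,
\]
because $\sin(\tau u)\ge\tau\sin u$ for $\tau\in(0,1)$. Hence $w$ is convex. By the Cauchy--Binet formula,
\[
\det\Sigma(\theta)=\sum_{|J|=d}(\det A_J)^2\exp\Big\{\sum_{j\in J}w(v_j,s_j)\Big\}
\]
is a sum of log-convex functions, and so it is log-convex. Both tasks thus reduce to integrating and sampling a log-concave function. Appendix~\ref{app:inv} gives the truncation and error bounds that complete the proof.
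\end{proof}

\subsection{Evaluation at sample points}

Theorem~\ref{thm:inv} achieves a given relative error at a cost polynomial in $f^*/f(\vect x)$. We therefore study the \emph{depth}
\[
D(\vect x)=\log\frac{f^*}{f(\vect x)}\ge0.
\]
Confining $\vect X$ to a cube of probability $1-\delta$ only bounds $D(\vect X)$ by a multiple of $d\log(d/\delta)$. The next theorem replaces $d$ by $\sqrt d$ in the dependence on $\delta$ when $m$ is at most a power of $1/\delta$.

\begin{theorem}\label{thm:depth}
Let $\vect X$ have a stable law with $m$ columns. For $\delta\in(0,1)$ and $u=\log(4/\delta)$, with probability at least $1-\delta$,
\[
D(\vect X)\le C\Big(\sqrt{d\,u\log(4m)}+u+d\log(2d)\Big).
\]
\end{theorem}

\begin{proof}
The depth is invariant under invertible linear maps. Choose $d$ points of the compact set $\mathcal K$ whose determinant has maximal absolute value, and change coordinates so that they become $\vect e_1,\dots,\vect e_d$. Cramer's rule gives $\mathcal K\subset[-1,1]^d$, so that $f^*\le\Gamma(1+d/\alpha)$ by~\eqref{eq:fstar}. Since each $\vect e_i$ lies in $\mathcal K$, we also have $\sum_j\|\vect a_j\|_\infty^\alpha\le d$.

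Put $U_j=|Z_j|\,\|\vect a_j\|_\infty$. By~\eqref{eq:scalar}, $\sum_j\Pr(U_j>t)\le Cd\,t^{-\alpha}$. Integrating this bound gives an $R_0=(Cd)^{2/\alpha}\ge e$ such that, for $R\ge R_0$,
\begin{equation}\label{eq:moments}
\sum_j\E\big[U_j^{\alpha/2};U_j>R\big]\le1,\qquad\sum_j\E\big[U_j^2;U_j\le R\big]\le R^2.
\end{equation}
Call the $j$th term of $\vect X$ large if $U_j>R$, and small otherwise.

By independence and~\eqref{eq:moments}, the product of $U_j^{\alpha/2}$ over the large terms has expectation at most $e$. Markov's inequality shows that, with probability at least $1-\delta/4$,
\[
\prod_{j\text{ large}}U_j\le e^{4u/\alpha}.
\]
On this event there are at most $k=\lfloor4u/(\alpha\log R)\rfloor$ large terms. For each of them, round $Z_j\|\vect a_j\|_\infty$ toward zero to an integer $n_j\ne0$. This moves the sum of the large terms by at most $k$ in the maximum norm. The number of possible lists of pairs $(j,n_j)$ is at most
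\[
e^{8u/\alpha}\sum_{l=0}^k\Big(m\sum_{n\ne0}n^{-2}\Big)^l\le2e^{8u/\alpha}(4m)^k,
\]
because every such list satisfies $1\le e^{8u/\alpha}\prod n_j^{-2}$.

Each coordinate of the sum of the small terms is a sum of independent variables bounded by $R$, with total variance at most $R^2$. By Bernstein's inequality, all $d$ coordinates are within $CR(u+\log d)$ of their means with probability at least $1-\delta/4$.

Hence $\vect X$ lies, with probability at least $1-\delta/2$, in a fixed union of cubes $\mathcal A$ with
\[
\log\operatorname{vol}(\mathcal A)\le Cu+\frac{Cu\log(4m)}{\log R}+d\log\big(CR(u+\log d)\big).
\]
The part of $\mathcal A$ where $f<\delta/(2\operatorname{vol}\mathcal A)$ has probability at most $\delta/2$. Also $d\log(u+\log d)\le d\log d+u+\log d$. Therefore, with probability at least $1-\delta$,
\[
D(\vect X)\le C\Big(u+\frac{u\log(4m)}{\log R}+d\log R+d\log(2d)\Big).
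\]
The choice $\log R=\log R_0+\sqrt{u\log(4m)/d}$ gives the result.
\end{proof}

For independent observations $\vect X_1,\dots,\vect X_M$ with density $f$, write $\mathcal L=\sum_i\log f(\vect X_i)$.

\begin{theorem}\label{thm:upper}
There is a randomized algorithm which, given a stable law with $m\ge2$ columns, a sample of size $M\ge2$ from this law and $\varepsilon\in(0,1)$, computes $\mathcal L$ to within $\varepsilon$ with probability at least $2/3$. The probability is over the sample and the algorithm. The running time is at most
\[
d^{Cd}\exp\Big\{C\sqrt{d\log m\log M}\Big\}\poly(N,M,1/\varepsilon)\;\le\;d^{Cd}\,(mM)^{C\sqrt d}\poly(N,1/\varepsilon).
\]
\end{theorem}

\begin{proof}
Let $D_0$ be the bound of Theorem~\ref{thm:depth} for $\delta=1/(10M)$. With probability at least $0.9$, all observations have depth at most $D_0$. By~\eqref{eq:scalar}, all of them have norm at most $2^{\poly(N,M)}$ with probability at least $0.9$.

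Apply Theorem~\ref{thm:inv} at each $\vect X_i$ with error parameter $\varepsilon e^{-D_0}/(2M)$, and take the median of $O(\log M)$ runs. Then all $M$ estimates meet this tolerance with probability at least $0.9$. When the three events occur, each $f(\vect X_i)$ is known to relative error $\varepsilon/(2M)$, and its logarithm to within $\varepsilon/M$.
\end{proof}

\subsection{Evaluation at arbitrary points}

Theorem~\ref{thm:upper} uses the fact that the points come from the law. To show that this is necessary, we use the randomized exponential time hypothesis (ETH), which states that 3-SAT in $n$ variables requires randomized time $2^{\Omega(n)}$. By the sparsification lemma~\cite{IPZ} and the textbook reduction, ETH implies the same bound for subset sum with $n$ integers of $O(n)$ bits.

\begin{theorem}\label{thm:worst}
Approximating a symmetric stable density at a given rational point within a factor $2$ is NP-hard. Under ETH there is a $c>0$ such that, for every large fixed $d$, this cannot be done in time $O(N^{cd})$. Here $N$ includes the length of the point.
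\end{theorem}

\begin{proof}
Take a subset sum instance with $n$ integers and target $y$. Split the integers into $k=d-1$ groups of size at most $\lceil n/k\rceil$. For each subset of group $i$, with sum $t$, let $A$ have the column $\vect e_i+t\vect e_d$. Add the column $\vect e_d$, so that $m\le k2^{\lceil n/k\rceil}+1$, and put $\vect x_0=(1,\dots,1,y)^T$. A combination of $k$ columns that equals $\vect x_0$ must use one column from each group, with coefficient $1$. Thus $\vect x_0$ lies in the span of $k$ columns if and only if the instance has a solution.

Let $B$ bound the entries of $A$ and put $G=m(dB)^d$, so that all $d\times d$ minors have absolute value at most $G/m$. For every basis $J$ of columns,
\begin{equation}\label{eq:fiber}
f(\vect x)=\frac1{|\det A_J|}\int_{A\vect z=\vect x}\prod_{j=1}^mp(z_j)\prod_{j\notin J}dz_j,
\end{equation}
and the measure $|\det A_J|^{-1}\prod_{j\notin J}dz_j$ on the fiber does not depend on $J$. We take $\vect x=R\vect x_0$ with $R\ge G$.

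Suppose there is a solution. Its columns and $\vect e_d$ form a basis $J$ with $|\det A_J|=1$. Restrict~\eqref{eq:fiber} to $|z_j|\le1$ for $j\notin J$. By Cramer's rule, $k$ of the remaining coordinates are within $G$ of $R$, and the last is within $G$ of $0$. Hence
\[
f(R\vect x_0)\ge c^m\,(GR^k)^{-(1+\alpha)}.
\]

Suppose there is no solution. For every $\vect z$ in the fiber, the columns with $|z_j|\ge R/G$ span $\R^d$. Otherwise they lie in a hyperplane spanned by $k$ columns. The determinant against these $k$ columns is a nonzero integer at $\vect x_0$, so it has absolute value at least $R$ at $A\vect z$. But the terms with $|z_j|<R/G$ contribute less than $R$ in total and the others contribute nothing, a contradiction. A union bound over bases in~\eqref{eq:fiber} now gives
\[
f(R\vect x_0)\le C^m\,(G/R)^{(1+\alpha)(k+1)}.
\]

The two bounds differ by a factor larger than $8$ for an integer $R$ with $O(m)+\poly(n)$ bits. The choice $k=n$ proves NP-hardness. For fixed $k$ the input has length $2^{O(n/k)}\poly(n)$, which proves the second claim.
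\end{proof}

\section{Optimality of the Exponent}

\subsection{The lower bound}

Let $\vect u=(u_1,\dots,u_n)$ be uniform in $(\mathbb Z/2^{2n}\mathbb Z)^n$. Put $Y_0=\sum_js_ju_j\bmod2^{2n}$, where the $s_j$ are independent fair bits. Let $Y_1$ be uniform in $\mathbb Z/2^{2n}\mathbb Z$ and independent of $\vect u$.

\begin{assumption}\label{as:ss}
There is a $c_0>0$ such that, for all large $n$, the acceptance probabilities of any Boolean circuit of size $2^{c_0n}$ on $(\vect u,Y_0)$ and on $(\vect u,Y_1)$ differ by at most $2^{-c_0n}$.
\end{assumption}

This is the exponential security of the subset sum generator of Impagliazzo and Naor~\cite{IN}, who showed that a distinguisher yields an algorithm for finding the subset. The best known algorithms for random subset sum take exponential time; see, for example,~\cite{BBSS}.

An \emph{evaluator} is a Boolean circuit, possibly with random input bits, that receives $A$ and a sample and outputs a binary fixed-point number $\hat{\mathcal L}$. Each coordinate of the sample is rounded down to a multiple of $2^{-b}$ and clipped to $[-2^b,2^b]$. The precision $b$ may be as large as the size of the circuit. An algorithm with running time $T$ yields an evaluator of size polynomial in $T$.

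\begin{theorem}\label{thm:lower}
Suppose that Assumption~\ref{as:ss} holds, and let $0<\eta<1/2$. There are $c>0$ and $d_0$, depending only on $\alpha$, $\eta$ and $c_0$, such that the following holds for every $d\ge d_0$ and infinitely many $M$. There is a finite family of symmetric stable laws on $\R^d$, with at most $M$ columns and entries of $O(\log M)$ bits, such that every evaluator of size at most $M^{c\sqrt d}$ satisfies
\[
\Pr\big(|\hat{\mathcal L}-\mathcal L|\le M^{1/2-\eta}\big)\le M^{-c}
\]
for some law in the family.
\end{theorem}

The tolerance is nearly as large as the random fluctuation of $\mathcal L$ itself. Integrating the tail bound of Theorem~\ref{thm:depth} gives
\begin{equation}\label{eq:D2}
\E D(\vect X)^2\le C\big(d\log(4m)+d^2\log^2(2d)\big).
\end{equation}
For fixed $d$ and $m\le M$, the number $\E\mathcal L$, which ignores the data, is therefore within $M^{1/2+\eta}$ of $\mathcal L$ with probability tending to one.

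\subsection{Discrete sums inside a stable law}

Let $\vect Z'$ have $d$ independent coordinates with density $p$, and let $g$ be its density. The first step shows that a stable law contains a smoothed sum of $q$ independent discrete vectors as a mixture component. The weight of this component does not depend on the number of values that the vectors take.

\begin{lemma}\label{lem:embed}
Let $\vect t_1,\dots,\vect t_m\in\R^d$ have entries bounded in absolute value by $B\ge1$, and let $\nu$ be their empirical distribution. Let $Z_1,\dots,Z_m$ be independent with density $p$, and independent of $\vect Z'$. There is a power of two $\lambda$, depending only on $\alpha,d,m,B$ and satisfying $|\log\lambda|\le C\log(2dmB)$, such that the density $f$ of $\lambda\sum_jZ_j\vect t_j+\vect Z'$ satisfies
\[
f\ge(2qdB)^{-Cq}\;\nu^{*q}*g\qquad\text{for every integer }q\ge1.
\]
\end{lemma}

\begin{proof}
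Put $\vect S=\lambda\sum_jZ_j\vect t_j$ and $\sigma=m\lambda^\alpha$. Let $\lambda$ be the largest power of two for which $\sigma\le c_1d^{-1}(dB)^{-\alpha}$, where $c_1$ is a small constant. Each coordinate of $\vect S$ is symmetric stable with scale at most $\sigma^{1/\alpha}B$. By~\eqref{eq:scalar},
\[
\Pr(\|\vect S\|_1>1)\le Cd\,\sigma(dB)^\alpha\le\tfrac14.
\]
The L\'evy measure of $\vect S$ is the image of $c_\alpha\sigma|r|^{-1-\alpha}\,dr\,\nu(d\vect t)$ under $(r,\vect t)\mapsto r\vect t$. Separating the jumps with $1\le r\le1+1/(qdB)$, we may write
\[
\vect S=\sum_{i=1}^{\mathcal N}r_i\vect T_i+\vect S'.
\]
All variables on the right are independent. The $r_i$ lie in the stated interval, the $\vect T_i$ have law $\nu$, and $\mathcal N$ is Poisson with a mean $\rho$ that satisfies $c\sigma/(qdB)\le\rho\le1/4$. In particular,
\[
\Pr(\|\vect S'\|_1\le1)\ge\Pr(\|\vect S\|_1\le1,\ \mathcal N=0)\ge\tfrac12.
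\]
The event $\{\mathcal N=q,\ \|\vect S'\|_1\le1\}$ is independent of the $\vect T_i$, and on it $\|\vect S-\sum_{i\le q}\vect T_i\|_1\le2$. By~\eqref{eq:scalar}, such a displacement changes $g$ by at most a constant factor. Therefore
\[
f(\vect x)=\E g(\vect x-\vect S)\ge c\,e^{-\rho}\frac{\rho^q}{q!}\,(\nu^{*q}*g)(\vect x),
\]
and the lower bound on $\rho$ gives the result.
\end{proof}

\subsection{A stable law built from a subset sum instance}

Fix $d$ and put $k=\lfloor\sqrt d\rfloor$. Let $n$ be a multiple of $dk$ that is large in terms of $d$, and put $R=2^{2n/d}$. For a residue $y$ modulo $2^{2n}=R^d$, let $[y]\in\{0,\dots,R-1\}^d$ be its vector of digits in base $R$. For fixed $\vect u$, let $\mu_0$ and $\mu_1$ be the densities of $[Y_0]+\vect Z'$ and $[Y_1]+\vect Z'$.

\begin{lemma}\label{lem:law}
There is an integer $C_1$, depending only on $\alpha$, such that the following holds with $P=2^{C_1n/k}$, provided that $k\ge2C_1$ and $n$ is large enough. From $\vect u$ one can compute, in time $\poly(P)$, a symmetric stable law on $\R^d$ with at most $P$ columns and entries of $O(\log P)$ bits, whose density $f$ satisfies
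\begin{equation}\label{eq:three}
\mu_a\le Pf,\qquad\operatorname{Var}_{\mu_a}(\log f)\le P^2\quad(a=0,1),\qquad\ell_0-\ell_1\ge1,
\end{equation}
where $\ell_a=\int\mu_a\log f$.
\end{lemma}

\begin{proof}
Each $Y_a$ is a sum of $k$ independent residues $Y_{a,1},\dots,Y_{a,k}$. For $a=0$, split the bits $s_j$ into $k$ equal groups, so that each summand is a function of $n/k$ fair bits. For $a=1$, split the binary digits of $Y_1$ into $k$ equal groups, so that each summand is a function of $2n/k$ fair bits.

Addition in base $R$ gives
\[
\sum_{i=1}^k[Y_{a,i}]=[Y_a]+\Phi(\boldsymbol\xi),\qquad\Phi(\boldsymbol\xi)_l=R\xi_l-\xi_{l-1},
\]
where $\boldsymbol\xi\in\{0,\dots,k-1\}^d$ is the vector of carries and $\xi_0=0$. Let $\boldsymbol\xi'$ be independent and uniform on the same set. It equals $\boldsymbol\xi$ with conditional probability $k^{-d}$. Thus the law of $\sum_i[Y_{a,i}]-\Phi(\boldsymbol\xi')$ is at least $k^{-d}$ times the law of $[Y_a]$.

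List the equally likely outcomes of each of the $2k+1$ vectors $[Y_{a,i}]$ and $-\Phi(\boldsymbol\xi')$. Repeat each list until it has length $k^d2^{2n/k}$, and concatenate the lists. The entries are bounded by $B=kR$. The empirical distribution $\nu$ is the uniform mixture of the $2k+1$ laws, so
\[
\nu^{*(k+1)}*g\ge(2k+1)^{-k-1}k^{-d}\mu_a.
\]
Apply Lemma~\ref{lem:embed} with $q=k+1$. Since $k^2\le d$, we have $R^{k+1}\le2^{4n/k}$. Hence the loss in that lemma and the number of columns are both at most $2^{Cn/k}$ for large $n$. This determines $C_1$ and proves the first inequality in~\eqref{eq:three}.

The second inequality follows from $\operatorname{Var}_{\mu_a}(\log f)\le\int D^2\mu_a\le P\int D^2f$ and~\eqref{eq:D2}.

For the third, $f\ge\mu_0/P$ gives $\ell_0\ge-h(\mu_0)-\log P$, and Gibbs' inequality gives $\ell_1\le-h(\mu_1)$. Furthermore,
\begin{align}
h(\mu_0)&\le h(g)+n\log2,\label{eq:h0}\\
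h(\mu_1)&=h(g)+H(Y_1)-H\big(Y_1\mid[Y_1]+\vect Z'\big)\ge h(g)+2n\log2-Cd.\label{eq:h1}
\end{align}
Inequality~\eqref{eq:h0} holds because $Y_0$ takes at most $2^n$ values. Inequality~\eqref{eq:h1} holds because $Y_1$ is determined by $[Y_1]+\vect Z'$ and the integer parts of the coordinates of $\vect Z'$, each of which has finite entropy by~\eqref{eq:scalar}. Since $\log P\le\frac12n\log2$, we obtain $\ell_0-\ell_1\ge\frac12n\log2-Cd\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The family consists of the laws of Lemma~\ref{lem:law}, indexed by $\vect u$. Put
\[
r=\lceil2/\eta\rceil\ge4,\qquad K=P^r,\qquad Q=PK,\qquad M=P^{2r+5}.
\]
Then $M^{1/2-\eta}\le K/5$ for large $n$. Fix an evaluator of size $S$, and let $q(\vect u)$ be the probability that $|\hat{\mathcal L}-\mathcal L|\le K/5$ on a sample of size $M$ from $f$. We will bound $\E q(\vect u)$.

\paragraph*{Inserting observations}
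In a sample of size $M'$ from $f$, replace a uniformly chosen observation by a draw from $\mu_a$. The likelihood ratio of the new sample to the old one is $\frac1{M'}\sum_i\mu_a(\vect x_i)/f(\vect x_i)$. It has mean $1$ and, by~\eqref{eq:three}, variance at most $P/M'$. The two samples are therefore within $\frac12\sqrt{P/M'}$ in total variation. Iterating on the untouched observations, we can insert any prescribed sequence of $Q$ draws from $\mu_0$ or $\mu_1$ at random positions. The total variation distance from a true sample is at most
\begin{equation}\label{eq:tv}
Q\sqrt{P/M}=1/P.
\end{equation}

\paragraph*{Two experiments}
Choose a random ordered list of $Q$ distinct positions, and fill the other $M-Q$ positions with independent draws from $f$. Keeping these choices fixed, run the evaluator $P$ times, each time with fresh random bits and fresh observations in the listed positions.
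\begin{itemize}
\item In Experiment 0, run $i$ fills the first $iK$ listed positions from $\mu_0$ and the others from $\mu_1$.
\item In Experiment 1, every run fills all listed positions from $\mu_1$.
\end{itemize}
Let $I$ be the length of the longest strictly increasing subsequence of the $P$ outputs.

Consider Experiment 0. Call run $i$ good if the evaluator errs by at most $K/5$ and the sum of $\log f$ over the inserted observations is within $K/5$ of its mean $Q\ell_1+iK(\ell_0-\ell_1)$. By~\eqref{eq:three}, \eqref{eq:tv} and Chebyshev's inequality, each run is good with probability at least
\[
q(\vect u)-\frac1P-\frac{25QP^2}{K^2}\ge q(\vect u)-\frac{26}P.
\]
The other observations contribute the same amount to the log-likelihood in every run. If runs $i<j$ are good, output $j$ therefore exceeds output $i$ by at least $K-4K/5>0$. Averaging over $\vect u$ gives
\begin{equation}\label{eq:exp0}
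\E_0[I/P]\ge\E q(\vect u)-26/P.
\end{equation}

In Experiment 1 the outputs are exchangeable, so the standard union bound gives
\[
\Pr(I\ge l)\le\binom Pl\frac1{l!}\le\Big(\frac{e^2P}{l^2}\Big)^l.
\]
Taking $l=\lceil4\sqrt P\rceil$ yields
\begin{equation}\label{eq:exp1}
\E_1[I/P]\le5/\sqrt P.
\end{equation}

\paragraph*{The distinguisher}
Consider the test that carries out the runs and accepts with probability $I/P$. It needs only $\vect u$, at most $PQ$ residues distributed as $Y_0$ or $Y_1$, and independent randomness. It never needs a value of $f$. Appendix~\ref{app:round} shows that a circuit of size $(SM)^C$ implements the test, changing the acceptance probability in each experiment by at most $1/P$.

Pass from Experiment 0 to Experiment 1 by changing one residue at a time. Two consecutive hybrids are simulated by a single circuit with input $(\vect u,y)$, which uses $y$ as the residue being changed and generates the others from $\vect u$. Its random bits can be fixed without decreasing its advantage.

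Now $M=2^{(2r+5)C_1n/k}$ and $\sqrt d\le2k$. If $d_0$ is large, $c$ is small and $S\le M^{c\sqrt d}$, this circuit has size at most $2^{c_0n}$. Assumption~\ref{as:ss}, together with~\eqref{eq:exp0} and~\eqref{eq:exp1}, then gives
\[
\E q(\vect u)\le\frac5{\sqrt P}+\frac{28}P+PQ\,2^{-c_0n}\le\frac6{\sqrt P}\le M^{-c}
\]
for large $n$, after increasing $d_0$ and decreasing $c$ if necessary. Some $\vect u$ therefore satisfies $q(\vect u)\le M^{-c}$.\qed

\section{Conclusion}

For a $d$-dimensional stable law with a discrete spectral measure, the cost of evaluating the likelihood of a sample is a polynomial in the input size whose degree is $O(\sqrt d)$. Under Assumption~\ref{as:ss}, no algorithm achieves a degree of smaller order. This holds for every $\alpha<2$, although the Gaussian likelihood is computed by linear algebra in every dimension. The lower bound applies to any method whose total cost is counted, including quadrature, Monte Carlo and the training of a surrogate density.

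The results also indicate what a multivariate density routine can guarantee. For symmetric laws, a small error relative to the height of the mode is attainable in time polynomial in $d$. A small relative error at observed points has exponent of order $\sqrt d$, and at arbitrary points the exponent is at least of order $d$. The constants in these exponents were not optimized, and the upper bounds do not cover continuous spectral measures that are available only through a sampler.

\appendix
\section{Error analysis}

\subsection{The inversion algorithm}\label{app:inv}

We use the following consequence of the integration and sampling algorithms for log-concave functions~\cite{DFK,LV}. Let $V$ be convex and $2^L$-Lipschitz on a box in $\R^q$ whose corners have $L$-bit coordinates. Suppose that $V$ can be evaluated to $j$ bits in time polynomial in $q$, $L$ and $j$. Then the following two tasks can be done in time polynomial in $q$, $L$ and $1/\varepsilon$:
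\begin{itemize}
\item estimating $\int e^{-V}$ within a factor $1\pm\varepsilon$, with probability at least $0.9$;
\item drawing, to any polynomial number of bits, a point whose law is within $\varepsilon$ in total variation of the normalized $e^{-V}$.
\end{itemize}

We restrict~\eqref{eq:V} to the box on which $2^{-L}\le v_j\le1-2^{-L}$ and $|s_j|\le L$ for all $j$. Under the product law of $\theta$, the complement of this box has probability at most $3m2^{-L}$. For any basis $J$, and with $w_0$ the median of $W$,
\[
\E(\det\Sigma)^{-1}\le(\det A_J)^{-2}(\E W^{-1})^d,\qquad
\E(\det\Sigma)^{-1/2}\ge2^{-m}w_0^{-d/2}\det(AA^T)^{-1/2}.
\]
Here $\E W^{-1}=\Gamma(1+1/\gamma)$. The first bound is at most $2^{\poly(N)}$ and the second is at least $2^{-\poly(N)}$. By the Cauchy--Schwarz inequality, the complement carries a fraction at most $2^{\poly(N)-L/2}$ of $\int e^{-V}$. This is below $\varepsilon/100$ for some $L=\poly(N)+O(\log(1/\varepsilon))$.

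On the box, $|w|\le CL$ and $|\kappa'|\le C2^L$. The derivative of $\log\det\Sigma$ with respect to each $w(v_j,s_j)$ lies in $[0,1]$. Thus $V$ is $2^{O(L)}$-Lipschitz. The norms of $\Sigma$ and $\Sigma^{-1}$ are at most $2^{\poly(N,L)}$, so $V$ can be evaluated in polynomial time.

We can therefore estimate $f^*$ within a factor $1\pm\varepsilon/4$ and draw independent copies of $\vect T$, each with total variation error at most $\varepsilon/20$. Except with probability $\varepsilon/100$, a copy has norm at most $2^{\poly(N,L)}$. On that range the phase in~\eqref{eq:cos} is H\"older continuous with exponent $\min(\alpha,1)/2$ and constant at most $(1+\|\vect x\|)2^{\poly(N,L)}$. Polynomially many bits thus determine the cosine to within $\varepsilon/100$.

An average of $O(\varepsilon^{-2})$ such values is within $\varepsilon/2$ of the expectation in~\eqref{eq:cos} with probability at least $0.9$. Its product with the estimate of $f^*$ is then within $\varepsilon f^*$ of $f(\vect x)$.

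\subsection{Finite precision in the reduction}\label{app:round}

Each experiment uses at most $M^C$ scalar variables with density $p$. Replace each of them by its value rounded down to a multiple of $2^{-b'}$ and clipped to $[-2^{b'},2^{b'}]$. Except with probability $M^C2^{-\alpha b'}$ no variable is clipped, and then every coordinate of every observation moves by at most $\zeta=M^C2^{-b'}$.

Each exact coordinate contains an independent summand with density $p$. Unimodality gives $\sum_{j\in\mathbb Z}p(z+j2^{-b})\le2^b+p(0)$ for all $z$. Hence the coordinate is within $\zeta$ of $2^{-b}\mathbb Z$ with probability at most $2\zeta(2^b+p(0))$. For $b'=b+\lceil C\log M\rceil$ with a large constant $C$, all inputs to the evaluator are unchanged except with probability $1/P$.

The rounded variables are independent of $\vect u$ and of the residues. They can therefore be supplied to the circuit as random inputs and fixed together with its other random bits. The remaining operations are integer arithmetic, $P$ runs of the evaluator and the computation of a longest increasing subsequence. Since $b\le S$, their total size is at most $(SM)^C$.

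\end{document}
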